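# Composite Optimization Is Universal for Distributed and Streaming Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several distributionally robust optimization (DRO) problems scale to large datasets because they can be rewritten as composite problems, in which the data enter only through a few averages. We prove that such a rewriting exists whenever a scalable high-accuracy distributed or streaming method of any kind exists. For every robust objective that is concave and Hölder continuous in the data distribution, four costs are polynomially equivalent: the communication between two machines, the passes and memory of a streaming algorithm, the number of auxiliary bits in a convexlike finite-sum formulation, and the size of a randomized multi-level composite scheme. As an application, we determine which spectral uncertainty sets can be handled with polylogarithmic passes and memory.

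## 1 Introduction

A model trained on one distribution is often deployed on another. DRO guards against this by solving

$$\min_{x}\Big[\Psi(x)\triangleq\sup_{Q}\big\{\mathbb E_Q[\ell(x;\cdot)]-D(Q,\hat{\mathbb P}_m)\big\}\Big],\tag{1}$$

where $\hat{\mathbb P}_m$ is the empirical distribution of $m$ samples, and $D$ is a penalty or the indicator of an uncertainty set. Generic primal-dual methods for (1) keep one weight per sample.

To avoid this cost, Haddadpour, Kamani, Mahdavi and Karbasi [1] proposed treating Wasserstein, $\chi^2$ and KL DRO as instances of the composite problem

$$\min_x\; r(x)+\frac1m\sum_{i=1}^m h_i(x)+f\Big(\frac1m\sum_{i=1}^m g_i(x)\Big),\tag{2}$$

where $x$ may include auxiliary variables. The averages in (2) can be accumulated in little memory and added across machines. Each of these reductions, however, relies on a formula specific to one discrepancy. Which DRO problems have a small composite formulation? When there is none, can a different kind of algorithm still scale?

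We answer both questions for distributed and streaming algorithms. Our **contributions** are the following.

- **Every algorithm yields a formulation.** Suppose two machines can evaluate the robust objective to high accuracy with $C$ bits of communication, by any randomized interactive protocol. Then the objective is approximately a plain average, minimized over $\tilde O(C^2)$ auxiliary bits. The family of averaged functions is *convexlike*, a coordinate-free form of convexity (Theorem 4.2).
- **Every such formulation can be solved with averages.** We minimize over any convexlike family of size $N$ using a number of averages polylogarithmic in $N$ and in the inverse accuracy. No gradients or convex parametrization are needed (Theorem 4.3).
- **A characterization.** The distributed, streaming and composite costs of DRO are therefore polynomially equivalent (Theorem 4.1). For uncertainty sets, the equivalence extends from evaluation to training (Corollary 4.4). For spectral sets it gives an explicit criterion, which the extremile and exponential spectral risks fail (Corollary 4.5).

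All proofs are in the **appendix**.

### 1.1 Related Work

**Scalable DRO.** Duals with one or two scalar multipliers are classical for divergences [2] and Wasserstein balls [3]. Large-scale algorithms for divergences appear in [4, 5]. The linearly convergent methods for penalized spectral and more general uncertainty sets [6, 7] keep tables of size $m$. Elicitation complexity [8, 9] counts the parameters needed to express a risk through expected-loss minimization. To our knowledge, no previous work derives a formulation from an arbitrary algorithm.

**From algorithms to linear measurements.** Streaming algorithms that support deletions can be converted to linear sketches [10, 11]. Deterministic protocols for XOR and AND functions can be converted to decision trees [12, 13], and small sketches of a norm yield embeddings [14]. Our setting has no deletions, and the protocol is both randomized and interactive. Concavity supplies the structure instead.

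**Geometric tools.** Lemma A.1 uses the alternative between Euclidean and cube-like behavior of a norm, as in [15]. Lemma A.2 is a robust relative of the vertex bound of Eppstein and Löffler [16] for polyhedra whose bounded faces have low dimension. Our algorithm descends from centerpoint methods; see [17] for manifolds and [18] for two-party problems in $\mathbb R^d$. Its centers come from a selection argument in the spirit of [19], with random Tverberg partitions as in [20]. Convexlike families were introduced by Fan [21].

## 2 DRO via Composite Formulations

At a fixed model $x$, let sample $i$ enter (1) through a summary $\xi_i\in\Xi=[0,1]^s$, where $s$ is fixed. For divergences and spectral sets, $\xi_i$ is the loss of the sample. For Wasserstein DRO in fixed dimension, it is the data point. The robust objective is then a functional $\mathcal R(P)$ of the distribution $P$ of the summaries. It is concave in $P$ whenever $D$ is jointly convex.

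Inequalities between functions or vectors are pointwise.

**Definition 1 (Formulation).** A finite family $\mathcal U$ of nonnegative measurable functions is *$\delta$-convexlike* if, for every $v\in\operatorname{conv}\mathcal U$, some $u\in\mathcal U$ satisfies $u\le v+\delta$. It is a *$\delta$-formulation* of $\mathcal R$ if, in addition,
$$\big|\min_{u\in\mathcal U}\mathbb E_P[u]-\mathcal R(P)\big|\le\delta\qquad\text{for all }P.$$

A formulation turns (1) into a finite-sum problem with $\log_2|\mathcal U|$ auxiliary bits. Suppose, for example, that $\mathcal R(P)=\min_\theta\mathbb E_P[u_\theta]$, where $u_\theta$ is convex and Lipschitz in $\theta$ on a convex body in $\mathbb R^k$. Then a fine net of values of $\theta$ gives a $\delta$-formulation with $O(k\log(1/\delta))$ bits.

**Definition 2 (Composite scheme).** A *composite scheme* adaptively chooses $q$ functions $g_1,\dots,g_q:\Xi\to[-1,1]$, possibly at random. After each choice it receives $\mathbb E_P[g_j]$ with an arbitrary error of at most $2^{-b}$. It has no other access to the data. Its *size* is $qb$.

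For a fixed random seed, such a scheme is a multi-level version of the last term of (2):
$$f(y_1,\dots,y_q),\qquad y_j=\frac1m\sum_{i=1}^m g_j(y_1,\dots,y_{j-1};\xi_i).$$

**DRO with Wasserstein distance.** For a loss $\ell$ with values in $[0,1]$ and an order-$p$ ball of radius $\rho$, take $u_\theta(\xi)=\theta\rho^p+\sup_{\xi'}[\ell(\xi')-\theta\|\xi-\xi'\|^p]$ with $\theta\in[0,\rho^{-p}]$.

**DRO with $\chi^2$ or KL penalty.** For penalty weight $\gamma$, take $u_\theta(\xi)=\theta+\frac\gamma2+\frac1{2\gamma}(\xi-\theta)_+^2$ or $u_\theta(\xi)=\theta+\gamma(e^{(\xi-\theta)/\gamma}-1)$, with $\theta\in[-\gamma,1]$.

**DRO with spectral sets.** Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. The spectral risk is
$$\mathcal R_\psi(P)=\int_0^1\psi\big(P(\xi>y)\big)\,dy.\tag{3}$$
Here the size of the best formulation depends on $\psi$, as Table 1 shows.

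| Objective | Auxiliary bits at accuracy $1/m$ | Passes × memory | Source |
|---|---|---|---|
| Wasserstein, $\chi^2$, KL | $O(\log m)$ | $\operatorname{polylog}m$ | known duals |
| Extremile, exponential spectral risk | $m^{\Omega(1)}$ | $m^{\Omega(1)}$ | Corollary 4.5 |
| **Every concave Hölder objective** | $\mathsf{Aux}(m)$ | **polynomially equivalent to** $\mathsf{Aux}$ | **Theorem 4.1** |

*Table 1: Formulation size and the cost of the best streaming algorithm.*

## 3 The Proposed Algorithm

After discretization, $P$ is an unknown point of the probability simplex $\Delta_n$, and $\mathcal U\subset[0,1]^n$ is a known $\delta$-convexlike family of size $N$. We want to compute $\min_{u\in\mathcal U}\langle P,u\rangle$.

A cutting-plane method would choose a center $u_0$ and discard candidates using the gradient there. Our family has no gradient, so we work with nonnegative combinations of candidates instead.

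Let $r$ and $S$ be the integers of Lemma B.2. They are polynomial in $\log N$ and $\log(1/\delta)$. Set
$$\bar\delta=10n\delta^{1/4},\qquad \zeta=2^{-S}\bar\delta,\qquad H=\lceil\log_2(4r/\zeta)\rceil+1,\qquad M=8rH.$$
Given candidates $\mathcal J\subseteq\mathcal U$, let $\nu$ be the uniform measure on $\Omega=\mathcal J\times\{0,\dots,S\}$. Given a center $u_0\in\mathcal U$, define
$$b_{(u,\sigma)}=2^{-\sigma}(u-u_0+4\bar\delta\mathbf 1).\tag{4}$$

A tuple $T=(\omega_1,\dots,\omega_r)\in\Omega^r$ is *balanced* if there are weights $w_l\in\{0\}\cup[1,2]$, not all zero, such that
$$e_T\triangleq\sum_l w_l\,b_{\omega_l}\ge0.$$
We fix one choice of weights for each balanced tuple and call its entries with nonzero weight *active*.

> **Algorithm 1: Convexlike elimination**
>
> Set $\mathcal J=\mathcal U$. While $\mathcal J\neq\emptyset$, perform the following round.
>
> 1. Choose $u_0\in\mathcal U$ whose set $\mathcal G$ of balanced tuples has $\nu^r(\mathcal G)\ge1/2$. Query $\langle P,u_0\rangle$. Initialize the $b_\omega$ by (4), and set $G=4r$.
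> 2. Repeat the following stage at most $H$ times.
>    - **Split.** Choose a subspace $V$ with $\dim V\le Mr$, and delete tuples of total measure at most $r/M$ from $\mathcal G$. Do this so that each remaining active $\omega$ has $b_\omega=v_\omega+e_\omega$, with $v_\omega\in V$, $e_\omega\ge0$ and $\langle P,e_\omega\rangle\le G$ (Appendix B.2).
>    - **Truncate.** For $T\in\mathcal G$, let $z_T=-\sum_lw_lv_{\omega_l}$. Among these vectors, choose a maximum-volume basis $z^1,z^2,\dots$ of their span. Set $h=\sum_j|z^j|$. Replace each active $b_\omega$ by $v_\omega+\min(e_\omega,h)$.
>    - **Estimate.** For all active $\omega$, compute an estimate $\hat f_\omega$ within $G/(8r)$ of $\langle P,b_\omega\rangle$.
>    - **Eliminate or refine.** Let $E$ be the set of active $\omega$ with $\hat f_\omega\ge G/(8r)-\zeta$. If $\nu(E)\ge1/M$, remove from $\mathcal J$ every candidate appearing in $E$, and end the round. Otherwise, delete from $\mathcal G$ the tuples that meet $E$, and halve $G$.
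>
> **Output:** the center with the smallest queried value, and that value.

Truncation is the central step. Sampling cannot estimate the residuals $e_\omega$ simultaneously, because each may have a spike on a different coordinate. Truncation removes the spikes and preserves every inequality $e_T\ge0$ exactly.

**Distributed variant.** Each query is a sum of local averages. The algorithm therefore runs on any number of machines with one all-reduce per query, or on a stream with one pass per query.

## 4 Complexity Analysis

**Assumption 1.** The functional $\mathcal R$ is concave and takes values in $[0,1]$. For some $L\ge1$ and $\alpha\in(0,1]$, it satisfies $|\mathcal R(P)-\mathcal R(P')|\le L\,W_1(P,P')^\alpha$, where $W_1$ is the Wasserstein distance for the sup metric on $\Xi$.

The assumption holds for the Wasserstein, $\chi^2$ and KL examples above. It holds for (3) whenever $\psi(a)\le La^\alpha$.

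We compare four costs, all at accuracy $1/m$:

- $\mathsf{Com}(m)$ is the number of bits that two machines, with $m$ samples each, must exchange for one of them to evaluate $\mathcal R$ on the pooled data.
- $\mathsf{Str}(m)$ is the least product of passes and memory bits needed to evaluate $\mathcal R$ on a stream of $2m$ samples.
- $\mathsf{Aux}(m)$ is the least value of $\log_2|\mathcal U|$ over $(1/m)$-formulations.
- $\mathsf{Avg}(m)$ is the least size of a composite scheme that evaluates $\mathcal R(P)$ for every $P$.

Algorithms must succeed with probability $2/3$ on every input. Local computation and shared randomness are free. We round each cost up to at least $1$.

**Theorem 4.1 (Universality).** *Under Assumption 1, there is $c=c(s,L,\alpha)$ such that, for all $m\ge2$ and $m'\ge m^c$,*
$$\begin{aligned}
\mathsf{Aux}(m)&\le c\,\mathsf{Com}(m')^2\log m,&\qquad \mathsf{Avg}(m)&\le c\,(\mathsf{Aux}(m')+\log m)^c,\\
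\mathsf{Str}(m)&\le c\,(\mathsf{Avg}(m)+\log m)^2,&\qquad \mathsf{Com}(m)&\le2\,\mathsf{Str}(m).
\end{aligned}$$
*In particular, if one of the four costs is polylogarithmic in $m$, then all four are. The same holds for $m^{o(1)}$.*

The content lies in the first two inequalities. They come from the next two theorems, which apply to any finite sample space.

### 4.1 From Algorithms to Formulations

Write $\Delta_n^\tau=\{P\in\Delta_n:\min_iP_i\ge\tau\}$.

**Theorem 4.2.** *There is an absolute constant $c_1$ with the following property. Let $n\ge2$, let $0<\delta\le1/(2n)$, and let $F:\Delta_n\to[0,1]$ be concave. Suppose that a protocol with $C\ge1$ bits computes $F((P+P')/2)$ within $\delta^{c_1}$ for all inputs $P,P'\in\Delta_n$.*

*Then there is a $2\delta$-convexlike family $\mathcal U\subset[0,2/\delta]^n$ with $\log|\mathcal U|=O(C^2\log(1/\delta))$ such that*
$$\min_{u\in\mathcal U}\langle P,u\rangle\ge F(P)\ \text{ on }\Delta_n,\qquad \min_{u\in\mathcal U}\langle P,u\rangle\le F(P)+\delta\ \text{ on }\Delta_n^\delta.$$

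**Remark 1.** The auxiliary bits can be made continuous. Index $\mathcal U$ by the vertices of $[0,1]^k$, where $k=\lceil\log_2|\mathcal U|\rceil$, and interpolate multilinearly. The minimum is unchanged. When $\xi_i$ is the loss $\ell_i(x)$, the result has the form (2), with $h_i(x,\theta)=u_\theta(\ell_i(x))$.

### 4.2 From Formulations to Composite Schemes

**Theorem 4.3.** *Let $\mathcal U\subset[0,1]^n$ be $\delta$-convexlike, with $|\mathcal U|=N\ge2$ and $0<60n\delta^{1/4}\le1$. For every $P\in\Delta_n$, Algorithm 1 computes $\min_{u\in\mathcal U}\langle P,u\rangle$ within $60n\delta^{1/4}$ with probability at least $2/3$. It is a composite scheme of size $(\log N+\log(n/\delta))^{O(1)}$.*

**Remark 2.** The convexlike condition cannot be dropped. The function $\min_iP_i$ is a minimum of only $n$ averages. Evaluating it on pooled data solves set disjointness, which takes $\Omega(n)$ bits [22].

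### 4.3 Consequences for Training

**Corollary 4.4.** *Let $s=1$, and let Assumption 1 hold. Suppose that, for every $m$, the objective on $m$ losses has the form $\max_{q\in\mathcal Q_m}\sum_iq_i\ell_i$ for some $\mathcal Q_m\subseteq\Delta_m$. Then the following are equivalent.*

1. *$\mathsf{Aux}(m)$ is polylogarithmic in $m$.*
2. *For all convex losses $\ell_i:[0,1]^d\to[0,1]$, an $\epsilon$-minimizer of (1) can be found with $\operatorname{poly}(d,\log(m/\epsilon))$ passes and bits of memory.*
3. *Statement 2 holds for $d=1$ and the quadratic losses $\ell_i(x)=\frac12(1-x)^2+\xi_ix$, where $\xi_i\in[0,1]$.*

Let $N_\psi(\epsilon)$ be the least number of pieces of a continuous piecewise affine function that is uniformly within $\epsilon$ of $\psi$.

**Corollary 4.5.** *Suppose that $\psi(a)\le La^\alpha$. The statements of Corollary 4.4 hold for $\mathcal R_\psi$ if and only if $N_\psi(\epsilon)$ is polylogarithmic in $1/\epsilon$. If $\psi$ is strongly concave on some interval, then all four costs are $m^{\Omega(1)}$.*

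Finite mixtures of conditional values-at-risk meet this criterion. The extremile, given by $\psi(a)=1-(1-a)^\beta$ with $\beta>1$, does not, and neither does the exponential spectral risk.

## 5 Conclusion

Under Assumption 1, a robust objective can be evaluated to high accuracy with little communication, or with few passes and little memory, exactly when it has a small convexlike formulation. In that case, averages alone suffice.

The result has three limits. It bounds communication, passes and memory, with large polynomial losses, and does not bound local running time. It does not cover single-machine methods with random access to the data. Finally, Hölder continuity excludes the worst-sample loss and the KL ball, although it includes the KL penalty.

# Appendix

An unadorned norm is Euclidean.

## A Proof of Theorem 4.2

We use three known facts.

- **Gap-Hamming** [23]. For $x,y\in\{0,1\}^l$, distinguishing Hamming distance at most $l/2-\sqrt l$ from distance at least $l/2+\sqrt l$ takes $\Omega(l)$ bits of randomized communication.
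- **Gap-$\ell_\infty$** [24]. For $x,y\in\{0,\dots,R\}^l$, distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=R$ takes $\Omega(l/R^2)$ bits.
- **Dvoretzky–Rogers lemma** [25, Chapter 2]. Every $k$-dimensional normed space has a Euclidean norm that dominates the given norm, and an orthonormal basis whose $i$-th vector has given norm at least $\sqrt{(k-i+1)/k}$.

### A.1 Curvature requires communication

Define
$$J_Q(v)=F(Q)-\tfrac12\big(F(Q+v)+F(Q-v)\big).$$
This function is convex and even, and $J_Q(0)=0$. For $\eta>0$, call $F$ *$\eta$-curved in $k$ directions* if there are $\tau>0$, a point $Q\in\Delta_n^\tau$, a radius $0<\rho\le10^{-5}\tau/n$, and a $k$-dimensional subspace $V\subseteq\mathbf 1^\perp$ such that
$$J_Q(v)>\eta\qquad\text{for all }v\in V\text{ with }\|v\|=\rho.$$

**Lemma A.1.** *If $F$ is $\eta$-curved in $k$ directions and has a $C$-bit protocol with accuracy $\eta/(3n)$, where $C\ge1$, then $k=O(C^2)$.*

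*Proof.* The set $K=\{v\in V:\|v\|\le\rho,\ J_Q(v)\le\eta\}$ is a symmetric convex body in $V$, and $J_Q=\eta$ on its boundary. Let $\|\cdot\|_K$ be its norm. By convexity, $J_Q(v)\ge\eta\|v\|_K$ whenever $\|v\|_K\ge1$ and $\|v\|\le\tau$.

Suppose the machines hold $a,b\in V$ with $\|a\|_K,\|b\|_K\le5\cdot10^4n$. Then $Q\pm2a$ and $Q\pm2b$ lie in $\Delta_n$. The machines run the protocol a constant number of times on each of $(Q+2a,Q-2b)$ and $(Q-2a,Q+2b)$, and take medians. With probability $0.99$, this gives $J_Q(a-b)$ within $\eta/(3n)$. So $O(C)$ bits suffice to distinguish
$$\|a-b\|_K\le1\qquad\text{from}\qquad\|a-b\|_K\ge1+1/n.\tag{5}$$

Let $e_1,\dots,e_k$ be a Dvoretzky–Rogers basis. Let $g=\sum_ig_ie_i$ with independent standard Gaussians $g_i$, and put $A=\mathbb E\|g\|_K$. Then $\sqrt{2/\pi}\le A\le\sqrt k$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|_K\le1$. Hence $\|g\|_K\in[A-10,A+10]$ with probability at least $0.99$.

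*First bound: $C=\Omega(A^2)$.* Let $l=\lfloor(A/40)^2\rfloor$. If $l<16$, the bound is trivial. Otherwise, take a shared random matrix $\Gamma$ whose $l$ columns are independent copies of $g$. On Gap-Hamming inputs, set
$$a=\Gamma x/Z,\qquad b=\Gamma y/Z,\qquad Z=(A+10)\sqrt{l/2-\sqrt l}.$$
Each of $\|a\|_K,\|b\|_K$ is at most $2$ with probability $0.99$. The vector $\Gamma(x-y)$ is distributed as $\|x-y\|\,g$. So in the close case, $\|a-b\|_K\le1$ with probability $0.99$. In the far case, with probability $0.99$,
$$\|a-b\|_K\ge\Big(1+\frac2{\sqrt l}\Big)\Big(1-\frac{20}A\Big)\ge1+\frac1{\sqrt l}\ge1+\frac1n.$$
Thus test (5) solves Gap-Hamming.

*Second bound: $C=\Omega(k/A^2)$.* Let $l=\lceil k/2\rceil$ and $R=\lceil4\cdot10^4A\rceil$. On Gap-$\ell_\infty$ inputs, use shared Gaussians to set
$$a=\frac1{100A}\sum_{i\le l}g_ix_ie_i,\qquad b=\frac1{100A}\sum_{i\le l}g_iy_ie_i.$$
By convexity and symmetry, $\mathbb E\|\sum_i c_ig_ie_i\|_K\le A\max_i|c_i|$. Markov's inequality shows that each of $\|a\|_K,\|b\|_K$ is at most $R\le5\cdot10^4n$ with probability $0.99$. In the close case, it also gives $\|a-b\|_K\le1$ with probability $0.99$.

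In the far case, $|x_j-y_j|=R$ for some $j$. Take a functional $\phi$ of dual norm one with $\phi(e_j)\ge1/2$. Then $\phi(a-b)$ is a centered Gaussian with standard deviation at least $R/(200A)\ge200$. So $\|a-b\|_K\ge2$ with probability $0.99$, and test (5) solves Gap-$\ell_\infty$.

Multiplying the two bounds gives $C^2=\Omega(k)$. ∎

### A.2 Few curved directions give few majorants

Call $u\in\mathbb R^n$ a *majorant* if
$$\operatorname{gap}_u(P)\triangleq\langle P,u\rangle-F(P)\ge0\qquad\text{for all }P\in\Delta_n.$$
Majorants are nonnegative and form a convex set. At each point of $\Delta_n^\tau$, some majorant has zero gap, and any such majorant is at most $1/\tau$.

**Lemma A.2.** *There is an absolute constant $c_2$ with the following property. Suppose that $F$ is not $\delta^{c_2}$-curved in more than $k$ directions. Then there is a set $\mathcal N$ of majorants with $\log|\mathcal N|=O((k+1)\log(1/\delta))$ such that, for every majorant $v\le B\triangleq2/\delta$, some $u\in\mathcal N$ satisfies $u\le v+\delta$.*

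*Proof.* Set
$$\tau=\frac{\delta}{4nB},\quad \rho_2=\frac{10^{-5}\tau}n,\quad \lambda=\frac\delta{16\sqrt n},\quad \mu=\frac{\lambda\rho_2}8,\quad \rho_1=\mu\tau^2.$$
Since $\delta\le1/(2n)\le1/4$, we can choose an absolute $c_2$ with $\delta^{c_2}<\mu\rho_1^2$. Let $\mathcal S$ be the set of majorants that have zero gap somewhere in $\Delta_n^\tau$.

*Step 1: it suffices to cover $\mathcal S$.* Given $v$, let $P^*$ maximize $F(P)-\langle P,v\rangle$ over $\Delta_n^\tau$. The optimality condition gives a majorant $u$ with zero gap at $P^*$ such that, for all $P\in\Delta_n^\tau$,
$$\langle P,u-v\rangle\le\langle P^*,u-v\rangle\le0.$$
Taking $P$ to be the $i$-th vertex of $\Delta_n^\tau$ yields $(1-n\tau)(u_i-v_i)\le n\tau B$. Hence $u\le v+\delta/2$. It remains to find a small $(\delta/2)$-net of $\mathcal S$ inside $\mathcal S$.

*Step 2: each $u\in\mathcal S$ is nearly tight at a sparse point.* Let $Q$ maximize $\mu\|P\|^2-\operatorname{gap}_u(P)$ over $\Delta_n^\tau$. Comparing with a point of zero gap gives $\operatorname{gap}_u(Q)\le\mu$.

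Let $I=\{i:Q_i\ge\tau+\rho_1\}$. If $v\perp\mathbf 1$ is supported on $I$ and $\|v\|=\rho_1$, then $Q\pm v\in\Delta_n^\tau$. Maximality of $Q$ gives $J_Q(v)\ge\mu\rho_1^2$. Therefore $|I|\le k+1$.

Round each $Q_i-\tau$ down to a multiple of $\rho_1$, and give the leftover mass to the first coordinate. The result $\hat Q\in\Delta_n^\tau$ takes at most $(1+n/\rho_1)^{k+1}$ values.

Since $\hat Q\ge(1-\rho_1/\tau)Q$, we can write $\hat Q=(1-\rho_1/\tau)Q+(\rho_1/\tau)Q'$ with $Q'\in\Delta_n$. The function $\operatorname{gap}_u$ is convex and at most $1/\tau$. Hence
$$\operatorname{gap}_u(\hat Q)\le\mu+\rho_1/\tau^2=2\mu.$$

*Step 3: the majorants that are nearly tight at one point are nearly low-dimensional.* Fix $\hat Q$, and let $K=\{u\in\mathcal S:\operatorname{gap}_u(\hat Q)\le2\mu\}$. Take $u,u'\in K$ and $v\perp\mathbf 1$ with $\|v\|\le\tau$. Bounding $F(\hat Q+v)$ by $u'$ and $F(\hat Q-v)$ by $u$ gives
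$$J_{\hat Q}(v)\ge\tfrac12\langle u-u',v\rangle-2\mu.\tag{6}$$

Let $W$ be the closed convex hull of the projection of $K-K$ onto $\mathbf 1^\perp$. John's theorem gives an ellipsoid $\mathcal E$ in the span of $W$ with $\mathcal E\subseteq W\subseteq\sqrt n\,\mathcal E$. Let $V$ be the span of its semiaxes of length at least $\lambda$. For $v\in V$ with $\|v\|=\rho_2$, inequality (6) gives
$$J_{\hat Q}(v)\ge\lambda\rho_2/2-2\mu=2\mu>\delta^{c_2}.$$
So $\dim V\le k$.

It follows that $K$ lies within distance $\sqrt n\lambda=\delta/16$ of a translate of $V+\mathbb R\mathbf 1$. Since $K\subseteq[0,1/\tau]^n$, it can be split into $\big(O(\sqrt n/(\tau\delta))\big)^{k+1}$ parts of diameter at most $\delta/2$. Choosing one point from each part, for every $\hat Q$, gives the net. ∎

### A.3 Completing the proof

Choose $c_1$ so that $\delta^{c_1}\le\delta^{c_2}/(3n)$. By Lemma A.1, Lemma A.2 applies with $k=O(C^2)$. Let $\mathcal U=\{u\in\mathcal N:u\le B\}$.

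All members of $\mathcal U$ are majorants, which gives the lower bound. For $P\in\Delta_n^\delta$, take a majorant $v$ with zero gap at $P$. Then $v\le1/\delta\le B-\delta$, so some $u\in\mathcal U$ has $u\le v+\delta$. This gives the upper bound.

Finally, let $v\in\operatorname{conv}\mathcal U$. The vector $v'=(1-\delta)v+\delta\mathbf 1$ is a majorant with $v'\le B-\delta$ and $v'\le v+\delta$. Some $u\in\mathcal N$ has $u\le v'+\delta$. This $u$ lies in $\mathcal U$ and satisfies $u\le v+2\delta$. ∎

## B Proof of Theorem 4.3

We use three more known facts.

- **Johnson–Lindenstrauss lemma.** For any $N$ points in $\mathbb R^n$, some orthogonal projection $\pi$ of rank $D=O(\log N)$ shrinks each pairwise distance by a factor of at most $2\sqrt n$.
- **Topological Tverberg theorem** [26]. Let $p$ be prime and $t=(p-1)(D+1)+1$. For every continuous map from the simplex with $t$ vertices to $\mathbb R^D$, some $p$ pairwise disjoint faces have images with a common point.
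- **Multivalued Sauer lemma** [27]. If a subset of $[a]^r$ projects onto all of $[a]^t$ on no set of $t$ coordinates, then it has at most $\sum_{i<t}\binom ri(a-1)^{r-i}$ elements.

Fix $\pi$ for the points of $\mathcal U$. Fix a prime $p\in[\log_2(2N),2\log_2(2N)]$, and let $t$ be as above. Note that $\bar\delta\le1/6$.

### B.1 Existence of centers

**Lemma B.1.** *Among any $t$ members of $\mathcal U$, with repetition allowed, there are $p$ disjoint groups with the following property. For some $u_0\in\mathcal U$, every group has a convex combination $v$ with $u_0\le v+\bar\delta$.*

*Proof.* For $v\in\operatorname{conv}\mathcal U$, let $\beta(v)$ minimize
$$\phi_v(y)=\|y\|^2+\delta^{-1/2}\max_i(y_i-v_i)$$
over $y\in\operatorname{conv}\mathcal U$. The minimizer is unique, so $\beta$ is continuous. From $\phi_v(\beta(v))\le\phi_v(v)\le n$ we get $\beta(v)\le v+n\sqrt\delta$.

Choose $u(v)\in\mathcal U$ with $u(v)\le\beta(v)+\delta$. Strong convexity of $\phi_v$ and nonnegativity of $u(v)$ give
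$$\|u(v)-\beta(v)\|^2\le\phi_v(u(v))-\phi_v(\beta(v))\le3n\delta+\sqrt\delta\le4n\sqrt\delta.$$

Apply the topological Tverberg theorem to the map $\lambda\mapsto\pi\beta(\sum_l\lambda_lu_l)$, where $u_1,\dots,u_t$ are the given members. It gives convex combinations $v_1,\dots,v_p$ of disjoint groups with $\pi\beta(v_1)=\dots=\pi\beta(v_p)$.

Hence $\|\pi(u(v_1)-u(v_j))\|\le4\sqrt n\,\delta^{1/4}$, and so $\|u(v_1)-u(v_j)\|\le8n\delta^{1/4}$. For $u_0=u(v_1)$ and every $j$,
$$u_0\le v_j+n\sqrt\delta+\delta+8n\delta^{1/4}\le v_j+\bar\delta.\qquad∎$$

**Lemma B.2.** *Let $S=\lceil\log_2(t/\bar\delta)\rceil$, $a=p(S+1)$ and $r=4at$. For every nonempty $\mathcal J\subseteq\mathcal U$, some $u_0\in\mathcal U$ makes at least half of the tuples in $\Omega^r$ balanced.*

*Proof.* Take one of the convex combinations in Lemma B.1, and drop its weights below $2^{-S}$. The dropped weight is at most $\bar\delta\le1/2$. The retained weights $\lambda_l$ therefore satisfy
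$$\sum_l\lambda_l(u_l-u_0+4\bar\delta\mathbf 1)\ge-2\bar\delta+4\bar\delta\cdot\tfrac12=0.\tag{7}$$
Each retained weight can be written as $w_l2^{-\sigma_l}$ with $w_l\in[1,2]$ and $\sigma_l\in\{0,\dots,S\}$.

Now fix a list of $r$ candidates. Give each position a label $(j,\sigma)\in[p]\times\{0,\dots,S\}$, which specifies a group and a scale. Call a labeling *successful* if, for a common center $u_0$, every group carries a nontrivial relation (7) with its assigned scales.

On each set of $t$ positions, Lemma B.1 provides a pattern of labels that forces success. By the multivalued Sauer lemma and Chebyshev's inequality, the fraction of unsuccessful labelings is at most
$$\Pr[\operatorname{Bin}(r,1/a)<t]\le1/2.$$

Draw independent tuples $T_1,\dots,T_p$ from $\nu^r$. For each position $l$, choose an independent uniform $j_l\in[p]$. Take the candidate at position $l$ of $T_{j_l}$, and label it with $j_l$ and its scale. These labels are uniform and independent of the chosen candidates. So with probability at least $1/2$, a single $u_0$ balances all of $T_1,\dots,T_p$.

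Let $q(u_0)$ be the probability that $u_0$ balances one random tuple. A union bound gives $\sum_{u_0}q(u_0)^p\ge1/2$. Hence $\max_{u_0}q(u_0)\ge(2N)^{-1/p}\ge1/2$. ∎

### B.2 Correctness of a round

Assume for now that all estimates have their stated accuracy. We show that the following invariant holds at the start of each stage:
$$e_T\ge0\quad\text{and}\quad\langle P,e_T\rangle\le G\qquad\text{for all }T\in\mathcal G.\tag{8}$$
Here $e_T$ uses the fixed weights of $T$ and the current vectors $b_\omega$. The invariant holds initially because $\|b_\omega\|_\infty\le2$.

**Split.** Draw $M$ independent base tuples from $\nu^r$, and let $V$ be the span of their vectors $b_\omega$. Call $\omega$ *covered* if substituting it at some position $l$ of some base tuple gives a tuple $T\in\mathcal G$ with $w_l\ne0$. In that case
$$b_\omega=-\sum_{l'\ne l}\frac{w_{l'}}{w_l}\,b_{\omega_{l'}}+\frac{e_T}{w_l}.$$
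Take the first term as $v_\omega$ and the second as $e_\omega$. By (8), this is a valid split.

Let $p_l(\omega)$ be the probability that a random tuple with $\omega$ at position $l$ lies in $\mathcal G$ and has $w_l\ne0$. The expected measure of the tuples in $\mathcal G$ with an uncovered active entry is at most
$$\sum_{l=1}^r\mathbb E_{\omega\sim\nu}\big[p_l(\omega)(1-p_l(\omega))^M\big]\le r/M.$$
The algorithm chooses base tuples that meet this bound, and deletes the tuples with an uncovered active entry. This step uses no queries.

**Truncate.** For a remaining tuple, $z_T=\sum_lw_le_{\omega_l}-e_T$. Hence $\langle P,|z_T|\rangle\le3rG$. By Cramer's rule, every $z_T$ has coefficients in $[-1,1]$ in the maximum-volume basis. That basis lies in $V$, so it has at most $Mr$ elements. Therefore
$$|z_T|\le h,\qquad\langle P,h\rangle\le3Mr^2G.\tag{9}$$

After truncation, $e_T$ equals $\sum_lw_l\min(e_{\omega_l},h)-z_T$. Fix a coordinate $i$. If no active entry of $T$ is truncated there, then $e_T(i)$ is unchanged. Otherwise the sum is at least $h_i\ge z_T(i)$, because active weights are at least $1$. In both cases, $e_T(i)\ge0$.

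**Eliminate or refine.** Truncation only decreases the vectors $b_\omega$. So each $\omega=(u,\sigma)\in E$ satisfies $\langle P,b_\omega\rangle\ge-\zeta$ for the original vector (4). It follows that
$$\langle P,u\rangle\ge\langle P,u_0\rangle-5\bar\delta.\tag{10}$$
If $\nu(E)\ge1/M$, the round removes at least a $1/M$ fraction of $\mathcal J$.

Otherwise, the tuples that meet $E$ have measure at most $r/M$. Every active entry of a surviving tuple has $\langle P,b_\omega\rangle\le G/(4r)$. Hence $\langle P,e_T\rangle\le G/2$, which restores (8).

**Termination.** The total measure deleted in a round is at most $2rH/M=1/4$. So $\nu^r(\mathcal G)\ge1/4$ throughout.

If stage $H$ is reached, then $G\le\zeta$. Since $e_T\ge0$, every $T\in\mathcal G$ has an active entry with $\langle P,b_\omega\rangle\ge0$. Its estimate is at least $-G/(8r)\ge G/(8r)-\zeta$, so it lies in $E$. Thus $\nu(E)\ge1/(4r)\ge1/M$, and the round ends.

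After at most $\lceil M\ln N\rceil+1$ rounds, every candidate has been removed, including a minimizer. By (10), some center is within $5\bar\delta$ of the minimum. Including the query error, the output is within $6\bar\delta=60n\delta^{1/4}$.

### B.3 Implementing the estimates with averages

First suppose that queries are exact. Querying an orthonormal basis of $V$ determines every $\langle P,v_\omega\rangle$. For the truncated residuals, query $Z=\langle P,h\rangle$. If $Z\le G/(32r)$, estimate them by zero. Otherwise, use
$$\langle P,\min(e_\omega,h)\rangle=Z\cdot\mathbb E_{i}\big[\min(e_\omega(i),h_i)/h_i\big],\qquad\Pr[i]=P_ih_i/Z.$$

The integrand lies in $[0,1]$. By (9) and Hoeffding's inequality, $O(M^2r^6\log(|\Omega|/\gamma))$ samples estimate all these quantities within $G/(16r)$, except with probability $\gamma$.

To draw one sample, choose $U$ uniformly in $[0,1]$. Locate $UZ$ among the prefix sums $\sum_{i\le j}P_ih_i$ by binary search, using $O(\log n)$ queries. Take $1/\gamma$ to be ten times the maximum total number of stages.

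It remains to bound the precision. Each stage multiplies $\max_\omega\|b_\omega\|_\infty$ by at most $2r$. So the vectors $v_\omega$ and $h$ have entries bounded by $\Lambda=2M(2r)^{H+3}$, and we rescale queries accordingly. Also, $G\ge\zeta/2$ in every stage.

Query errors of size $2^{-b}$ change $\langle P,v_\omega\rangle$, $Z$ and the prefix sums by at most $n\Lambda2^{-b}$. They change the outcome of a binary search only if $UZ$ is within twice this distance of a prefix sum. That event has probability $O(n^2r\Lambda2^{-b}/\zeta)$.

A value of $b$ polynomial in $\log N+\log(n/\delta)$ therefore keeps all estimates within $G/(8r)$, with total failure probability below $1/3$. We stop the algorithm at its prescribed numbers of stages and rounds in all cases. The number of queries is then polynomial in the same quantity. ∎

## C Proof of Theorem 4.1

Constants in this section may depend on $s,L,\alpha$.

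Fix a grid in $\Xi$ with $2\le n\le m^{O(1)}$ points, fine enough that rounding $P$ to $\hat P\in\Delta_n$ changes $\mathcal R$ by at most $1/(4m)$. Let $F$ be the restriction of $\mathcal R$ to $\Delta_n$. Fix $\tau=m^{-O(1)}$ with $n\tau\le1/(8m)$ and $L(n\tau)^\alpha\le1/(4m)$. Then
$$\tilde P=(1-n\tau)\hat P+\tau\mathbf 1\in\Delta_n^\tau\qquad\text{satisfies}\qquad|F(\tilde P)-\mathcal R(P)|\le\frac1{2m}.$$

**First inequality.** Every distribution in $\Delta_n$ is within total variation $n/m'$ of an empirical distribution of $m'$ points. So for $m'\ge m^c$ with $c$ large, a protocol with $\mathsf{Com}(m')$ bits evaluates $F$ on all pairs of inputs within $\tau^{c_1}$.

Apply Theorem 4.2 with $\delta=\tau$, and extend its vectors to $\Xi$ by rounding. The resulting family is $(1/m)$-convexlike. Its minimum average is at least $F(\hat P)\ge\mathcal R(P)-1/m$. Because its members are nonnegative, the minimum is at most
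$$\frac{F(\tilde P)+\tau}{1-n\tau}\le F(\tilde P)+4n\tau\le\mathcal R(P)+\frac1m.$$

**Second inequality.** Let $B=4/\tau$, and choose $\delta=m^{-O(1)}$ with $\delta+60Bn\delta^{1/4}\le1/(2m)$. For $m'\ge1/\delta$, a $(1/m')$-formulation is also a $\delta$-formulation. Restrict it to the grid, and keep only the members bounded by $B$.

A minimizer $u_*$ at any $\tilde P$ has $\langle\tilde P,u_*\rangle\le2$. So $u_*\le B/2$, and $u_*$ is kept.

The kept family is $2\delta$-convexlike. To see this, take $v$ in its convex hull and set
$$v'=(1-2\delta/B)\,v+(2\delta/B)\,u_*.$$
Then $v'\le B-\delta$ and $v'\le v+\delta$. The original family has a member below $v'+\delta$, and that member is kept.

Divide the kept family by $B$, which makes it $\delta$-convexlike in $[0,1]^n$. If it has one member, one query suffices. Otherwise apply Theorem 4.3 to $\tilde P$. Each average under $\tilde P$ is obtained from one average under $P$. The total error is at most $1/m$.

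**Third inequality.** Answer each of the $q$ queries with one pass, rounding each summand to $b+1$ bits. The earlier answers and the running sum take $O(qb+\log m)$ bits.

**Fourth inequality.** The two machines simulate the streaming algorithm by sending its memory at most twice per pass. ∎

## D Proofs of the Corollaries

**Proof of Corollary 4.4.** Assume statement 1. By Theorem 4.1, $\Psi$ can be evaluated within any $\epsilon'>0$ using $\operatorname{polylog}(m/\epsilon')$ passes and memory. Taking medians reduces the failure probability.

These evaluations give a weak membership oracle for the closure of
$$\{(x,y):x\in[0,1]^d,\ \Psi(x)\le y\le2\}.$$
This convex body contains the ball of radius $1/2$ around $(\frac12\mathbf 1,\frac32)$. Weak linear optimization over such a body takes $\operatorname{poly}(d,\log(1/\epsilon))$ membership calls, each with polynomially many bits of precision [28, §4.3]. Minimize $y$, and move the result slightly toward the center of the ball so that it lies in the interior. This proves statement 2.

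Statement 3 is a special case of statement 2.

For the losses in statement 3, $\Psi(x)=\frac12(1-x)^2+x\mathcal R(P)$. This function is $1$-strongly convex, with minimizer $1-\mathcal R(P)$. So a $1/(2m^2)$-minimizer determines $\mathcal R(P)$ within $1/m$. Hence $\mathsf{Str}$ is polylogarithmic, and Theorem 4.1 gives statement 1. ∎

**Proof of Corollary 4.5.** Concavity gives $|\psi(a)-\psi(a')|\le L|a-a'|^\alpha$. With Jensen's inequality, this verifies Assumption 1.

*Upper bound.* Round the losses to multiples of $1/(3m)$. Replace $\psi$ by a piecewise affine function within $1/(3m)$ of it. For each breakpoint, the machines use binary search with exact counts to find where the pooled survival function crosses it.

Between crossings, the integrand of (3) is affine in the survival function. Each resulting integral therefore takes $O(\log m)$ further bits. Thus
$$\mathsf{Com}(m)=O\big(N_\psi(1/(3m))\log^2m\big).$$

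*Lower bound.* Greedily partition $[0,1]$ into maximal intervals on which $\psi$ exceeds its chord by at most $\epsilon$. On every interval but the last, the largest excess equals $\epsilon$. Number these intervals $[a_1,b_1],\dots,[a_k,b_k]$ from right to left.

We have $k\ge N_\psi(\epsilon)-1$. Also $k\le1/\epsilon$, since $\psi$ increases by at least $\epsilon$ on each interval. By concavity, the excess $\gamma_j$ at the midpoint of $[a_j,b_j]$ is at least $\epsilon/2$.

Assume $k\ge1$. For $x\in\{0,1\}^k$, let $P_x$ have survival function $a_j+x_j(b_j-a_j)$ on $[(j-1)/k,\,j/k)$. Then
$$\mathcal R_\psi\Big(\frac{P_x+P_y}2\Big)=A(x)+A(y)-\frac2k\sum_j\gamma_jx_jy_j,\qquad A(x)=\frac{\mathcal R_\psi(P_x)}2+\frac1k\sum_j\gamma_jx_j.$$
The subtracted term is zero if $x$ and $y$ are disjoint, and at least $\epsilon^2$ otherwise.

For $m\ge\epsilon^{-c}$ with $c$ large, the machines can replace $P_x$ and $P_y$ by empirical distributions and evaluate the left side within $\epsilon^2/4$. Exchanging $A(x)$ and $A(y)$ within $\epsilon^2/16$ then decides disjointness. By [22],
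$$\mathsf{Com}(m)\ge\Omega(N_\psi(\epsilon))-O(\log(1/\epsilon)).$$

The two bounds and Theorem 4.1 prove the equivalence. If $\psi$ is strongly concave on an interval, then $N_\psi(\epsilon)=\Omega(\epsilon^{-1/2})$. So $\mathsf{Com}(m)=m^{\Omega(1)}$, and Theorem 4.1 transfers this bound to the other three costs. ∎
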